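\documentclass[11pt, notitlepage]{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\NN}{\textnormal{NN}}
\newcommand{\LININT}{\textnormal{LININT}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of Xie's Error Bound for\\ Online Learning of Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner predicts the values of a hidden function one input at a time. Let $\opt_p(\mathcal F_q)$ be the least sum of $p^{\text{th}}$ powers of errors that it can guarantee when the function is absolutely continuous on $[0,1]$ with $\|f'\|_q\le 1$. Xie (2025) proved that $\opt_{1+\delta}(\mathcal F_{1+\epsilon})=O(\min(\delta,\epsilon)^{-1})$ for $\delta,\epsilon\in(0,1)$, which settled the question of when $\opt_p(\mathcal F_q)$ is finite. We give a half-page, self-contained proof, with the explicit bound $2/\min(\delta,\epsilon)$. The learner predicts the value at the nearest earlier input, and the analysis needs only H\"older's inequality and a geometric series. A separate short argument gives the bound $1+1/\min(\delta,\epsilon)$ for linear interpolation, the learner that Xie analyzed.

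\emph{Keywords:} online learning, smooth functions, nearest neighbor rule, worst-case error
\end{abstract}

\section{Introduction}\label{intro}

Suppose that a surveyor must guess the elevation at one location after another along a road, and is told the true elevation after each guess. If the road is not too steep on average, earlier answers ought to help with later guesses. How large can the total error become when the locations are chosen by an adversary, and there is no limit on their number?

Questions of this kind go back to the mistake-bound model for functions with finitely many values \cite{angluin,littlestone}. Kimber and Long \cite{kl} formulated the version for smooth real functions, which was developed further in \cite{long,geneson,xie} and recently carried over to unbounded domains in \cite{gsw}. The purpose of this paper is to give a short proof of the main theorem of \cite{xie}.

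\subsection{Definitions}

We use the notation of \cite{geneson,xie}. For $q\ge1$, the class $\mathcal F_q$ consists of the absolutely continuous functions $f:[0,1]\to\mathbb R$ with $\int_0^1|f'|^q\le1$. Fix a hidden function $f$ and inputs $\sigma=(x_0,\ldots,x_m)$ in $[0,1]$. On trial $t$, an algorithm $A$ sees $x_t$, predicts $\hat y_t$, and is then told $f(x_t)$. Its error is $e_t=|\hat y_t-f(x_t)|$. Trial $0$ is not counted, and we set
\[
\mathscr L_p(A,\mathcal F_q)=\sup_{f\in\mathcal F_q,\ \sigma}\ \sum_{t=1}^m e_t^p,
\qquad
\opt_p(\mathcal F_q)=\inf_A\mathscr L_p(A,\mathcal F_q),
\]
where $\sigma$ ranges over input sequences of every finite length.

Two algorithms will appear. On trial $t\ge1$, the \emph{nearest neighbor rule} $\NN$ picks a point $z_t\in\{x_0,\ldots,x_{t-1}\}$ closest to $x_t$, breaking ties arbitrarily, and predicts $f(z_t)$. The algorithm $\LININT$ of \cite{kl} does the same unless $x_t$ lies strictly between two adjacent earlier inputs, in which case it interpolates linearly between them.

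Our only analytic tool is H\"older's inequality. It shows that $\mathcal F_q\subseteq\mathcal F_r$ for $1\le r\le q$, and that for $f\in\mathcal F_r$ and any interval $I=(u,v)\subseteq[0,1]$ of length $|I|$,
\begin{equation}\label{holder}
|f(v)-f(u)|^r=\left|\int_I f'\right|^r\le |I|^{r-1}\int_I|f'|^r.
\end{equation}
In particular, any two values of $f$ differ by at most $1$.

\subsection{Error Bounds for Smooth Functions}

Kimber and Long \cite{kl} showed that $\opt_p(\mathcal F_q)$ is infinite if $p=1$ or $q=1$, is finite if $p>1$ and $q\ge2$, and equals $1$ if $p,q\ge2$. Geneson and Zhou \cite{geneson} obtained $\opt_{1+\delta}(\mathcal F_2)=\Theta(\delta^{-1/2})$ and $\opt_2(\mathcal F_{1+\epsilon})=\Theta(\epsilon^{-1})$ for $\delta,\epsilon\in(0,1)$, and conjectured finiteness for all $p,q>1$. Xie proved their conjecture by treating the remaining region $p,q\in(1,2)$.

\begin{thm}[\cite{xie}]\label{xiethm}
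For $\delta,\epsilon\in(0,1)$, the quantity $\opt_{1+\delta}(\mathcal F_{1+\epsilon})$ is $O(\min(\delta,\epsilon)^{-1})$.
\end{thm}

Xie's proof, the only earlier one that we know of, gives the bound $6/\min(\delta,\epsilon)$ for $\LININT$. It follows the growth of $\int|g'|^q$, where $g$ is the current interpolant. The trials are divided into two types by means of binomial series estimates and an inequality from \cite{geneson}. One type requires a second potential function, and the resulting six lemmas are then combined by H\"older's inequality. We prove Theorem \ref{xiethm} in the following form, with no potential function, no division into types, and no appeal to earlier results.

\begin{thm}\label{main}
Let $p,q>1$ and $\gamma=\min(p,q)-1$. Then
\[
\mathscr L_p(\NN,\mathcal F_q)\le\frac1{1-2^{-\gamma}}.
\]
In particular, $\opt_{1+\delta}(\mathcal F_{1+\epsilon})\le 2/\min(\delta,\epsilon)$ for all $\delta,\epsilon\in(0,1)$.
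\end{thm}

The nearest neighbor rule is classical, and so is the idea of controlling errors by the distances $d_t=|x_t-z_t|$. Kulkarni and Posner \cite{kp} analyzed the rule in this way on arbitrary input sequences, and Geneson and Zhou \cite{geneson} used it for Lipschitz functions of several variables. The closest antecedent of our argument is the inequality
\begin{equation}\label{klsum}
\sum_t d_t^{\,r}\le 1+\frac1{2^r-2}\qquad(r>1)
\end{equation}
of Kimber and Long \cite{kl}. Together with the estimate $e_t\le d_t^{1-1/q}$, it gives finiteness only for $p>q/(q-1)$, which misses the whole region $p,q\in(1,2)$. Our observation is that a bound of the same kind holds \emph{pointwise}; this is \eqref{pointwise} below, whose integral over $[0,1]$ is \eqref{klsum} up to a factor of $2$. A pointwise bound can be integrated against $|f'|^r$, however concentrated $f'$ may be.

\subsection{Linear Interpolation}

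Theorem \ref{xiethm} does not specify a learner, so it is fully contained in Theorem \ref{main}. Xie's guarantee for the particular learner $\LININT$ also follows quickly from \eqref{holder}, with a better constant.

\begin{thm}\label{linint}
For $\delta,\epsilon\in(0,1)$, we have $\mathscr L_{1+\delta}(\LININT,\mathcal F_{1+\epsilon})\le 1+1/\min(\delta,\epsilon)$.
\end{thm}

\subsection{Order of Results}

Section \ref{upper} contains the entire proof of Theorem \ref{main}, and hence of Theorem \ref{xiethm}. Section \ref{interp} is an independent supplement that proves Theorem \ref{linint}. Section \ref{discussion} comments on the sharpness of the bounds.

\section{An Upper Bound on $\opt_p(\mathcal F_q)$ for $p,q>1$}\label{upper}

For $1\le t\le m$, let $I_t$ be the open interval between $x_t$ and its nearest earlier input $z_t$, and let $d_t\le1$ be its length. If $x_t$ repeats an earlier input, then $I_t$ is empty and $d_t=0$. We will charge the error on trial $t$ to the points of $I_t$. The following lemma shows that the charges to any one point decay geometrically.

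\begin{lem}\label{halving}
If $s<t$ and $I_s\cap I_t\neq\emptyset$, then $d_t\le d_s/2$.
\end{lem}

\begin{proof}
The interval $B=(x_t-d_t,\,x_t+d_t)$ contains $I_t$, so it meets $I_s$. By the choice of $z_t$, it contains none of $x_0,\ldots,x_{t-1}$, so it contains neither endpoint of $I_s$. Hence $B\subseteq I_s$, and $2d_t\le d_s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $x\in[0,1]$. By Lemma \ref{halving}, the successive intervals $I_t$ that contain $x$ have lengths at most $1,\frac12,\frac14,\ldots$, so
\begin{equation}\label{pointwise}
\sum_{t:\,x\in I_t}d_t^{\,\gamma}\le\sum_{k=0}^\infty2^{-k\gamma}=\frac1{1-2^{-\gamma}}.
\end{equation}
Now let $r=\min(p,q)=1+\gamma$ and $f\in\mathcal F_q\subseteq\mathcal F_r$. The errors $e_t=|f(x_t)-f(z_t)|$ of $\NN$ are at most $1$, so $e_t^p\le e_t^r$. Applying \eqref{holder} to each $I_t$ and then using \eqref{pointwise}, we get
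\[
\sum_{t=1}^m e_t^p
\le\sum_{t=1}^m e_t^r
\le\sum_{t=1}^m d_t^{\,\gamma}\int_{I_t}|f'(x)|^r\dd x
=\int_0^1|f'(x)|^r\sum_{t:\,x\in I_t}d_t^{\,\gamma}\dd x
\le\frac1{1-2^{-\gamma}}.
\]
Finally, for $0<\gamma\le1$, convexity gives $2^{-\gamma}\le1-\gamma/2$, so this bound is at most $2/\gamma$.
\end{proof}

\section{An Upper Bound for Linear Interpolation}\label{interp}

The error of $\LININT$ depends on $f'$ on both sides of the new input, and the longer side need not shrink by half. We therefore replace the geometric series with a telescoping sum. The potential below is related to the quantity $H_{p,S}$ of \cite{xie}, which also weights the gaps between inputs using a power of their lengths. There the weight multiplies the absolute increment of $f$ across the gap, whereas here it multiplies the integral of $|f'|^r$.

\begin{proof}[Proof of Theorem \ref{linint}]
Let $\gamma=\min(\delta,\epsilon)$, $r=1+\gamma$, and $f\in\mathcal F_{1+\epsilon}\subseteq\mathcal F_r$. Every counted prediction is a convex combination of values of $f$, so $e_t\le1$ and it suffices to bound $\sum_t e_t^r$. Repeated inputs cause no error and can be discarded. Write $\mu(I)=\int_I|f'|^r$, call the open intervals between adjacent points of $\{x_0,\ldots,x_t\}$ the \emph{gaps} after trial $t$, and set
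\[
\Phi_t=\sum_{\text{gaps }G}|G|^\gamma\mu(G).
\]

If $x_t$ lies to the left or to the right of all earlier inputs, then it creates one new gap $G_t$. By \eqref{holder}, we have $e_t^r\le|G_t|^\gamma\mu(G_t)=\Phi_t-\Phi_{t-1}$, so
\begin{equation}\label{outside}
\gamma e_t^r+\Phi_t-\Phi_{t-1}\le(1+\gamma)\mu(G_t).
\end{equation}
The gaps $G_t$ created in this way are disjoint, so $\sum\mu(G_t)\le1$.

Otherwise, $x_t$ splits a gap $(u,v)$ of length $\ell$ into $U=(u,x_t)$ and $V=(x_t,v)$, of lengths $a$ and $b$. By the convexity of $|\cdot|^r$ and \eqref{holder},
\[
e_t^r=\left|\frac b\ell\bigl(f(x_t)-f(u)\bigr)+\frac a\ell\bigl(f(x_t)-f(v)\bigr)\right|^r
\le\frac b\ell\,a^\gamma\mu(U)+\frac a\ell\,b^\gamma\mu(V).
\]
Since $s\mapsto s^\gamma$ is concave, $\ell^\gamma-a^\gamma\ge\gamma b\,\ell^{\gamma-1}\ge\gamma\frac b\ell a^\gamma$, and the same holds with $a$ and $b$ exchanged. Therefore
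\begin{equation}\label{inside}
\gamma e_t^r\le(\ell^\gamma-a^\gamma)\mu(U)+(\ell^\gamma-b^\gamma)\mu(V)=\Phi_{t-1}-\Phi_t.
\end{equation}
Summing \eqref{outside} and \eqref{inside} over their respective trials, and using $\Phi_0=0\le\Phi_m$, we obtain $\gamma\sum_{t=1}^m e_t^r\le1+\gamma$.
\end{proof}

\section{Discussion}\label{discussion}

The rule $\NN$ does not depend on $p$ or $q$, so Theorem \ref{main} shows that one learner has finite error for all $p,q>1$ at once. By the lower bounds of \cite{kl} for $p=1$ and for $q=1$, these are exactly the pairs $p,q\ge1$ for which any learner has finite error.

For $\delta,\epsilon\in(0,1)$, our analysis of $\NN$ is sharp up to a constant factor. Geneson and Zhou \cite{geneson} proved that
\[
\opt_p(\mathcal F_q)\ge\frac{q}{(p2^pe\ln2)(q-1)}\qquad(p>1,\ 1<q<2),
\]
so every learner has worst-case error $\Omega(\epsilon^{-1})$. In addition, take $f(x)=x$ and present $0$, $1$, and then the remaining dyadic rationals in order of denominator. The total error of $\NN$ tends to $1+\sum_{k\ge1}2^{k-1}2^{-k(1+\delta)}\ge1/(2\delta)$. Hence $\mathscr L_{1+\delta}(\NN,\mathcal F_{1+\epsilon})=\Theta(\min(\delta,\epsilon)^{-1})$. The nearest neighbor rule is thus optimal up to a constant factor when $\epsilon\le\delta$, while any improvement of Theorem \ref{xiethm} for $\delta$ much smaller than $\epsilon$ must use a different learner.

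\end{document}
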